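# Inexact subspace iteration with rank-one corrections: local convergence and a matching lower bound on the inner cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-phase strategy of Xue and Elman keeps the number of block-GMRES iterations in inexact subspace iteration bounded. Each of these iterations, however, costs $p$ matrix–vector products, where $p$ is the dimension of the wanted subspace. We show that near convergence a correction equation with one right hand side suffices. Suppose that the wanted eigenvalues have geometric multiplicity one, that preconditioned GMRES converges linearly with factor $q$, and that $\rho<1$ bounds the convergence factor of exact subspace iteration. Let $\Psi=\rho^{-2}+\dots+\rho^{-2p}$ and $p\ge8$. From a sufficiently accurate start and with high probability, a randomized version of the method asymptotically spends at most $(\log\Psi+\log\log\Psi)/(2\log(1/q))+O(1)$ products on each reduction of the error by $\rho$. The $O(1)$ term depends only on the GMRES bound and on a measure of nonnormality of the unwanted part of the problem. The cost is logarithmic in $p$ when $p\log(1/\rho)\le1$. We also construct infinite-dimensional pencils on which the same leading term is a lower bound for every method that forms products and linear combinations from finitely supported starting vectors.

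*Keywords:* Inexact subspace iteration; Correction equation; Rank-one update; Randomized truncation; Lower bound

## 1. Introduction

A few eigenvalues of a large non-Hermitian problem $Av=\lambda Bv$ are usually computed by way of a shift-invert or Cayley transformation. When the shifted matrix cannot be factored, every application of the transformed operator requires an inner iteration, and the products spent there dominate the cost. This paper asks how that cost must grow with the number $p$ of wanted eigenvalues.

Linear convergence of inexact inverse iteration was established by Golub and Ye [6], among others, and subspace versions are analyzed in [13,14,17]. Robbé, Sadkane and Spence [13] showed that a tuned preconditioner keeps the block-GMRES iteration counts bounded; see also [4,14]. Xue and Elman [15, Theorem 3.3] obtained this conclusion for generalized problems with a two-phase strategy. An inexpensive first phase leaves a residual proportional to the outer error, so that a block correction equation has to be solved only to a fixed relative tolerance. All these bounds count block iterations, and therefore give a multiple of $p$ products per outer step.

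Other methods solve one system per step. Inexact Arnoldi methods [5,16] do so, but their early solves require an accuracy comparable to that wanted for the eigenvectors. The residual Arnoldi and Jacobi–Davidson analysis of Jia and Li [8] allows modest tolerances and concerns one eigenvector. For exact products and symmetric matrices, Meyer, Musco and Musco [9] proved that single-vector methods, including a form of simultaneous iteration, can do the work of block methods. That analysis does not cover the accuracy or cost of inner solves.

We keep the first phase of [15] and replace the block correction by one of rank one. Let $\rho$ bound the convergence factor of the exact iteration and let $q$ be the convergence factor of GMRES, in the sense of assumptions (A1) and (A2) below. Define

$$\gamma=\log\frac1\rho,\qquad \Psi=\sum_{k=1}^p\rho^{-2k}=\frac{\rho^{-2p}-1}{1-\rho^2}.\tag{1.1}$$

Our results are as follows.

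1. *One right hand side per step* (Theorem 3.4). Let the wanted eigenvalues have geometric multiplicity one, and let $0<\alpha<1$. With randomly truncated GMRES, the iteration converges locally, with high probability, with factor $\rho^{1-\alpha}$. The mean number of inner iterations per step is at most $\log(\Psi/\alpha)/(2\log(1/q))$ plus a term determined by $q$ and the constants $\kappa$, $C_0$ in (A1) and (A2). For multiplicity $g$, the same progress takes $g$ steps. A deterministic version has an additional cost logarithmic in $g/(\alpha\gamma)$.
2. *A matching lower bound* (Theorem 4.1 and Corollary 4.2). For $g=1$, the leading term $\log\Psi/(2\log(1/q))$, including its constant, is optimal in the worst case among methods that form products and linear combinations. The examples are pencils on $\ell^2$, and the starting vectors are finitely supported.

If $p\gamma\le1$, which is the case of slow outer convergence, then $p\le\Psi\le e^2p$. The factor $p$ in the cost implied by [15, Theorem 3.3] is then replaced by $\log p$, and the logarithm cannot be removed.

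Three ingredients are borrowed. Removing bias by random truncation is a standard Monte Carlo device [12], which has been applied to conjugate gradients in [11]. The determinant identity in Lemma 3.3 was suggested by control theory, where the product of the unstable eigenvalues governs the relative error that a single input can tolerate [2,3]. Shift operators are the classical source of lower bounds for linear-span methods [10]; see [1] for a single linear system in a more general model. The new parts are the weighted error estimate and periodic schedule of Section 3, and the Gram matrix argument of Section 4.

Section 2 gives the algorithm and the assumptions. Section 3 proves convergence and bounds the inner cost. Section 4 proves the lower bound, and Section 5 concludes. Exact arithmetic is assumed throughout.

## 2. Inexact subspace iteration and preliminary results

### 2.1. The two-phase strategy with a rank-one correction

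As in [15], we absorb the shifts into $A$ and $B$, so that the transformed operator is $A^{-1}B$. The matrix $A$ is nonsingular, and $B$ may be singular. All arguments also apply to bounded operators on a Hilbert space, with $A^{-1}$ bounded.

An outer step with current basis $X\in\mathbb C^{n\times p}$ calls for an approximate solution of $AY=BX$. In the least squares form of the two-phase strategy [15, Section 3.3], Phase I computes the $H$ that minimizes $\|BX-AXH\|_F$. Phase II then solves $A\,dY=BX-AXH$ approximately. We solve for only one combination of the columns.

**Algorithm 1.** Inexact subspace iteration with rank-one corrections.

Given $X^{(0)}$, vectors $f^{(i)},h^{(i)}\in\mathbb C^p$ and tolerances $\eta^{(i)}$, do the following for $i=0,1,\dots$

1. (Phase I) Compute $H^{(i)}$ minimizing $\|BX^{(i)}-AX^{(i)}H\|_F$, and set $d^{(i)}=(BX^{(i)}-AX^{(i)}H^{(i)})f^{(i)}$.
2. (Phase II) Compute $t^{(i)}$ with $\|d^{(i)}-At^{(i)}\|\le\eta^{(i)}\|d^{(i)}\|$.
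3. Set $X^{(i+1)}=X^{(i)}+t^{(i)}h^{(i)*}$.

Near convergence $H^{(i)}$ is nonsingular, so $X^{(i+1)}$ spans the same space as $X^{(i)}H^{(i)}+dY$ with $dY=t^{(i)}h^{(i)*}H^{(i)}$. The block stopping criterion of [15] is not imposed; we prove convergence of the outer iteration directly. Apart from the inner solve, a step needs one product with $A$ and one with $B$, which update $AX^{(i)}$ and $BX^{(i)}$.

### 2.2. Block decomposition and assumptions

Let $V_1$ be a basis of the wanted subspace $\mathcal V_1$, so that $BV_1=AV_1L$. The matrix $L\in\mathbb C^{p\times p}$ has eigenvalues $\mu_j=1/\lambda_j$, with $|\mu_1|\ge\dots\ge|\mu_p|>0$. It may be defective. We write $g$ for the largest geometric multiplicity of its eigenvalues.

Put $T=BA^{-1}$ and $V=AV_1$, so that $TV=VL$. Let $\mathcal U$ be the range of $V$, let $\Pi$ be the orthogonal projector onto $\mathcal U^\perp$, and let $N=\Pi T|_{\mathcal U^\perp}$. Then $N$ is the trailing block of a block Schur form of $T$, and

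$$\Pi T=N\Pi.\tag{2.1}$$

**(A1)** There are numbers $0<\nu<|\mu_p|$ and $\kappa\ge1$, and an inner product norm $\|\cdot\|_*$ on $\mathcal U^\perp$, such that

$$\|Nx\|_*\le\nu\|x\|_*,\qquad \|x\|\le\|x\|_*\le\kappa\|x\|.$$

We set $\rho=\nu/|\mu_p|$.

If $|\lambda_p|<|\lambda_{p+1}|$, then (A1) holds for every $\rho$ strictly between $|\lambda_p/\lambda_{p+1}|$ and $1$, with $\|x\|_*^2=\sum_{k\ge0}\nu^{-2k}\|N^kx\|^2$. If $N$ is normal and nonzero, we may take $\kappa=1$ and $\rho=|\lambda_p/\lambda_{p+1}|$.

**(A2)** There are $C_0\ge1$ and $0<q<1$ such that, for every $d$, the preconditioned GMRES iterates $t_m$ for $At=d$ with $t_0=0$ satisfy $\|d-At_m\|\le C_0q^m\|d\|$.

For example, (A2) holds with $C_0=1$ if a right preconditioner $P$ satisfies $\|I-AP^{-1}\|\le q$. This standard bound takes the place of the assumption on the correction right hand sides made in [15, (3.10)]. No tuning is used.

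### 2.3. Tools to measure the error

We measure the error of $X$ by $S=\Pi AX$. Since $AX=VC+S$ for some $C\in\mathbb C^{p\times p}$, we have $X=V_1C+A^{-1}S$. Hence, for $X$ near $V_1$, its range $\mathcal X$ satisfies

$$\sin\angle(\mathcal X,\mathcal V_1)=O(\|S\|).\tag{2.2}$$

A rank-one correction leaves most of $S$ unchanged, so we follow its progress with weights that change from step to step. For a positive semidefinite $p\times p$ matrix $W=\sum_jw_jw_j^*$, define

$$\|S\|_W^2=\sum_j\|Sw_j\|_*^2 .$$

This is the trace of the product of $W$ with the Gram matrix of $S$ in the inner product of (A1). It is therefore linear in $W$ and monotone in the semidefinite order $\preceq$. For $W\succ0$ it defines an inner product norm equivalent to $\|S\|$.

## 3. Convergence analysis of inexact subspace iteration with rank-one corrections

We first modify GMRES so that its error has mean zero. We then analyze one linearized step, construct the vectors and tolerances, and prove the main theorem.

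### 3.1. GMRES with random truncation

Put

$$s=\sqrt q,\qquad c_q=\frac{\log\big(3/(s(1-s))\big)}{\log(1/q)}+\frac1{1-s}.$$

**Lemma 3.1.** *Assume (A2) and let $0<\eta\le1$. Let $m$ be the least integer with $3C_0q^m\le\eta s(1-s)$, and let $\xi\ge0$ be a random integer with $\Pr(\xi\ge k)=s^k$. Then*

$$t=t_m+\sum_{k=1}^{\xi}s^{-k}(t_{m+k}-t_{m+k-1})\tag{3.1}$$

*satisfies $\|d-At\|\le\eta\|d\|$ for every value of $\xi$, and $\mathbb E(At)=d$. The expected number of iterations is at most $\log(C_0/\eta)/\log(1/q)+c_q$.*

**Proof.** By (A2), $\|A(t_{m+k}-t_{m+k-1})\|\le2C_0q^{m+k-1}\|d\|$. Therefore

$$\|d-At\|\le C_0q^m\Big(1+2\sum_{k\ge1}s^{k-2}\Big)\|d\|\le\frac{3C_0q^m}{s(1-s)}\|d\|\le\eta\|d\|.$$

The series converges absolutely, so expectations can be taken term by term. The $k$th term of (3.1) is present with probability $s^k$, and the resulting sum telescopes to $\mathbb E(At)=\lim_jAt_j=d$. The expected number of iterations is $m+s/(1-s)$, which gives the last assertion. □

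### 3.2. The effect of one correction

To first order, and with an exact solve, a step of Algorithm 1 replaces $S$ by $S+eh^*$, where $e=(NS-SL)f$. The next lemma bounds this matrix and leaves room for the error of the solve.

**Lemma 3.2.** *Assume (A1). Let $W\succ0$, $c\in\mathbb C^p$ and $\eta\ge0$ satisfy $(1+\kappa^2\eta^2)\,c^*W^{-1}c\le1$. Put $f=L^{-1}c$ and $h=W^{-1}c$, and let*

$$W'\succeq W-cc^*+\nu^2ff^*.$$

*Then, for every $S$ with columns in $\mathcal U^\perp$ and $e=(NS-SL)f$,*

$$\|S+eh^*\|_W^2+\kappa^2\eta^2\|eh^*\|_W^2\le\|S\|_{W'}^2.\tag{3.2}$$

**Proof.** We have $Wh=c$ and $\|eh^*\|_W^2=(c^*W^{-1}c)\|e\|_*^2$. The left side of (3.2) thus equals

$$\|S\|_W^2+2\operatorname{Re}\langle Sc,e\rangle_*+(1+\kappa^2\eta^2)(c^*W^{-1}c)\|e\|_*^2,$$

which is at most $\|S\|_W^2-\|Sc\|_*^2+\|Sc+e\|_*^2$. Since $Sc+e=NSf$, the last term is at most $\nu^2\|Sf\|_*^2$. Linearity and monotonicity in the weight give (3.2). □

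### 3.3. Choice of the vectors and tolerances

Lemma 3.2 works backward in time: it converts a weight $W$ for the new error into a weight $W'$ for the old one. We need a sequence of such conversions that makes the weight small.

**Lemma 3.3.** *Assume (A1) and let $0<\alpha<1$. For every sufficiently large integer $\ell$ there are matrices $W_0,\dots,W_{g\ell}\succ0$, and vectors $c_k$ and numbers $\eta_k\in(0,1]$ for $0\le k<g\ell$, such that*

(i) $W_{k+1}\succeq W_k-c_kc_k^*+\nu^2L^{-1}c_kc_k^*L^{-*}$;

(ii) $(1+\kappa^2\eta_k^2)\,c_k^*W_k^{-1}c_k\le1$;

(iii) $W_{g\ell}\preceq\frac12\rho^{(2-3\alpha/2)\ell}\,W_0$;

(iv) *the mean of the numbers $\log(1/\eta_k)$ is at most $\log\kappa+\frac12\log(3\Psi/\alpha)$.*

**Proof.** Put $\sigma=\rho^{\alpha/2}$ and $Z=(\nu/\sigma)L^{-1}$. The eigenvalues of $Z$ have moduli $e^{-a_j}$, where

$$a_j=\log(\sigma|\mu_j|/\nu)\ge a_p=(1-\alpha/2)\gamma>0.$$

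For $c\in\mathbb C^p$ define

$$\mathcal G(c)=\sum_{k\ge0}Z^kcc^*Z^{*k},\qquad \mathcal W(c)=\sigma^2cc^*+(1-\sigma^2)\mathcal G(c).$$

From $\mathcal G(c)-cc^*=\mathcal G(Zc)$ we obtain

$$\mathcal W(c)-cc^*+\nu^2L^{-1}cc^*L^{-*}=\mathcal W(Zc).\tag{3.3}$$

From $(x+y)(x+y)^*\preceq2xx^*+2yy^*$ we obtain

$$\mathcal W(x+y)\preceq\mathcal W(\sqrt2\,x)+2\mathcal W(y).\tag{3.4}$$

Suppose that $c\neq0$ lies in the spectral subspace of $L$ for the eigenvalues $\mu_j$, $j\in\mathcal J$, and put $\Gamma=\exp\sum_{j\in\mathcal J}a_j$. On the Krylov space $\mathcal K=\operatorname{span}\{c,Zc,\dots\}$, the operator $\mathcal G=\mathcal G(c)$ is positive definite. Taking determinants on $\mathcal K$ in $\mathcal G-cc^*=Z\mathcal GZ^*$ gives

$$1-c^*\mathcal G^{-1}c=|\det(Z|_{\mathcal K})|^2\ge\Gamma^{-2}.$$

Hence $cc^*\preceq(1-\Gamma^{-2})\mathcal G(c)$, and

$$\mathcal W(c)\succeq\Big(1+\frac{1-\sigma^2}{\Gamma^2-1}\Big)cc^*.\tag{3.5}$$

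This inequality is also true for $c=0$.

Assume first that $g=1$. Choose a vector $b$ whose Krylov space is $\mathbb C^p$, so that $\mathcal W(b)\succ0$. We apply $Z$ repeatedly to $b$ and discard each spectral component once it is small enough. Put $k_j=\lceil\ell a_p/a_j\rceil$, and let $E_k$ be the spectral projector of $L$ for the eigenvalues with $k_j>k$. Then $E_0=I$, $E_\ell=0$ and $k_p=\ell$. Starting from $c_0=b$ and $\Omega_0=\rho^{2\ell}I$, define

$$c_{k+1}=\begin{cases}Zc_k,&E_{k+1}=E_k,\\ \sqrt2\,E_{k+1}Zc_k,&E_{k+1}\ne E_k,\end{cases}\qquad y_k=(I-E_{k+1})Zc_k,$$

$$\Omega_{k+1}=\Omega_k+2\mathcal W(y_k),\qquad W_k=\mathcal W(c_k)+\Omega_k.$$

For $0\le k<\ell$ set

$$\Gamma_k=\exp\sum_{j:\,k_j>k}a_j,\qquad \kappa^2\eta_k^2=\frac{1-\sigma^2}{\Gamma_k^2-\sigma^2}.$$

The vector $c_k$ lies in the range of $E_k$, so $y_k=0$ unless $E_{k+1}\ne E_k$. Property (i) follows from (3.3) and (3.4). By (3.5), $W_k\succeq(1+\kappa^2\eta_k^2)c_kc_k^*$, which is (ii).

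The projector changes at most $p$ times. At a change, the discarded eigenvalues satisfy $k_j=k+1\le\ell$ and $k_ja_j\ge\ell a_p$. The Jordan form of $Z$ therefore gives

$$\|y_k\|\le2^{p/2}\|Z^{k+1}(E_k-E_{k+1})b\|=O(\ell^{p-1}e^{-\ell a_p}),$$

with a constant independent of $\ell$. Since $c_\ell=0$, it follows that $W_\ell=\Omega_\ell=O(\ell^{2p}\rho^{(2-\alpha)\ell})$. As $W_0\succeq\mathcal W(b)\succ0$, property (iii) holds for large $\ell$.

For large $\ell$ we also have

$$\frac1\ell\sum_{k<\ell}\log\Gamma_k=\frac1\ell\sum_jk_ja_j\le pa_p+\frac1\ell\sum_ja_j\le p\gamma.$$

The function $x\mapsto\log(e^{2x}-\sigma^2)$ is increasing and concave for $x\ge0$. Moreover $1-\sigma^2\ge\frac\alpha2(1-\rho^2)$ by Bernoulli's inequality. Jensen's inequality now yields

$$\frac1\ell\sum_{k<\ell}\log\frac1{\kappa^2\eta_k^2}\le\log\Big(1+\frac{\rho^{-2p}-1}{1-\sigma^2}\Big)\le\log\Big(1+\frac{2\Psi}\alpha\Big)\le\log\frac{3\Psi}{\alpha},$$

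which is (iv).

For general $g$, the Jordan form provides $b_1,\dots,b_g$ whose Krylov spaces together span $\mathbb C^p$, so that $\sum_l\mathcal W(b_l)\succ0$. Start from $W_0=\sum_l\mathcal W(b_l)+\rho^{2\ell}I$ and apply the construction to $b_1,\dots,b_g$ in turn. While one vector is treated, the terms $\mathcal W(b_l)$ not yet treated and the accumulated matrix $\Omega$ are carried along. Adding a fixed positive semidefinite matrix to the weights preserves (i) and (ii). The final weight is again $O(\ell^{2p}\rho^{(2-\alpha)\ell})$, and the same tolerances are repeated $g$ times. This proves (iii) and (iv). □

### 3.4. The main theorem

Fix $\ell$ as in Lemma 3.3. We run through its sequence in reverse order and repeat it periodically:

$$k(i)=g\ell-1-(i\bmod g\ell),\qquad f^{(i)}=L^{-1}c_{k(i)},\qquad h^{(i)}=W_{k(i)}^{-1}c_{k(i)}.\tag{3.6}$$

**Theorem 3.4.** *Assume (A1) and (A2), and let $0<\alpha<1$. There are constants $\omega_0,C>0$, depending on the problem and on the sequence in Lemma 3.3, with the following property. Let Algorithm 1 use the vectors (3.6), or fixed approximations within distance $\omega_0$ of them.*

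(a) *Let Phase II be performed by (3.1) with $\eta^{(i)}=\eta_{k(i)}$ and independent random integers. If $0<\delta<1$ and $\|X^{(0)}-V_1\|\le\omega_0\sqrt\delta$, then with probability at least $1-\delta$*

$$\sin\angle(\mathcal X^{(i)},\mathcal V_1)\le C\delta^{-1/2}\rho^{(1-\alpha)i/g}\,\|X^{(0)}-V_1\|\quad\text{for all } i\ge0.\tag{3.7}$$

*The expected number of single-vector GMRES iterations per outer step, averaged over any period, is at most*

$$\overline m=\frac{\log(3\Psi/\alpha)+2\log(\kappa C_0)}{2\log(1/q)}+c_q.\tag{3.8}$$

(b) *Let Phase II be performed by ordinary GMRES with $\eta^{(i)}=\sqrt\tau\,\eta_{k(i)}$, where $\tau=\min\{1,\alpha\gamma/(2g)\}$. If $\|X^{(0)}-V_1\|\le\omega_0$, then (3.7) holds deterministically, without the factor $\delta^{-1/2}$. The average number of GMRES iterations per outer step is at most $\overline m+\log(1/\tau)/(2\log(1/q))$.*

**Proof.** The iteration counts follow from Lemma 3.3(iv), together with Lemma 3.1 in case (a) and (A2) in case (b). It remains to prove convergence.

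Let $\omega\ge\omega_0$ be a small number, to be fixed below. The constants in $O(\cdot)$ may depend on the problem and on $\ell$, but not on $\omega$, $\delta$ or $i$. Consider one step with index $k=k(i)$, and write $U=AX^{(i)}=VC_1+S$. Suppose that $U-V=O(\omega)$. Then $C_1=I+O(\omega)$ and $H^{(i)}=U^\dagger TU=L+O(\omega)$. Since $TU-UC_1^{-1}LC_1=TS-SC_1^{-1}LC_1$, the Phase I residual satisfies

$$TU-UH^{(i)}=(I-UU^\dagger)(TS-SC_1^{-1}LC_1)=O(\|S\|).$$

Thus $d=d^{(i)}$ and $w=At^{(i)}-d$ are $O(\|S\|)$. For every outcome of the inner solve,

$$AX^{(i+1)}-AX^{(i)}=O(\|S\|).\tag{3.9}$$

Let $f,h$ be the exact vectors (3.6), and put $e=(NS-SL)f$. By (2.1), $\Pi d=(NS-SH^{(i)})f^{(i)}=e+O(\omega\|S\|)$. Also $U^*d=0$, so $V^*d=(V-U)^*d=O(\omega\|S\|)$. Hence $d=e+O(\omega\|S\|)$, and the new error satisfies

$$S'=S+(e+\Pi w)h^*+O(\omega\|S\|),\qquad \|\Pi w\|_*\le\kappa\eta^{(i)}\|e\|_*+O(\omega\|S\|).\tag{3.10}$$

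In case (a), $w$ has conditional mean zero, so that

$$\mathbb E\|S+(e+\Pi w)h^*\|_{W_k}^2=\|S+eh^*\|_{W_k}^2+\mathbb E\|\Pi wh^*\|_{W_k}^2.$$

In case (b) we use instead

$$\|S+(e+\Pi w)h^*\|_{W_k}^2\le(1+\tau)\big(\|S+eh^*\|_{W_k}^2+\tau^{-1}\|\Pi wh^*\|_{W_k}^2\big).$$

There are finitely many weights, and all are positive definite. In both cases, (3.10) and Lemmas 3.2 and 3.3 therefore give

$$\mathbb E\|S'\|_{W_k}^2\le(1+\tau)(1+O(\omega))\|S\|_{W_{k+1}}^2,\tag{3.11}$$

where the expectation is conditional on the earlier steps.

Let $U_j$ and $S_j$ denote $AX$ and its error at the start of period $j$, and suppose that $\|U_j-V\|\le\omega$. By (3.9) and $\|S\|\le\|U-V\|$, we have $U-V=O(\omega)$ throughout that period. We also have

$$\|S\|=O(\|S_j\|)\ \text{ during the period},\qquad \|U_{j+1}-U_j\|=O(\|S_j\|).\tag{3.12}$$

Apply (3.11) to the $g\ell$ steps of the period, and use Lemma 3.3(iii) and $(1+\tau)^{g\ell}\le\rho^{-\alpha\ell/2}$. For a sufficiently small $\omega$, which we now fix, the result is

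$$\mathbb E\|S_{j+1}\|_{W_0}^2\le\tfrac34\,\rho^{2(1-\alpha)\ell}\,\|S_j\|_{W_0}^2,\tag{3.13}$$

conditionally on the earlier periods.

Define $\chi_j=\rho^{-2(1-\alpha)j\ell}\|S_j\|_{W_0}^2$ if $\|U_l-V\|\le\omega$ for all $l<j$, and $\chi_j=0$ otherwise. By (3.13), $\mathbb E\chi_{j+1}\le\frac34\mathbb E\chi_j$, so $\mathbb E\sum_j\chi_j\le4\chi_0$. By Markov's inequality, with probability at least $1-\delta$ we have $\chi_j\le4\chi_0/\delta$ for all $j$. In case (b) this holds deterministically with $\delta=1$.

On this event, suppose that $\|U_l-V\|\le\omega$ for all $l<j$. Summing (3.12) gives

$$\|U_j-V\|\le\|U_0-V\|+O\Big(\sqrt{\chi_0/\delta}\,\sum_{l\ge0}\rho^{(1-\alpha)l\ell}\Big)=O\big(\delta^{-1/2}\|X^{(0)}-V_1\|\big).$$

This is at most $\omega$ when $\omega_0$ is small enough. By induction, every period starts within distance $\omega$ of $V$. The bound on $\chi_j$, with (3.12) and (2.2), now gives (3.7). □

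**Remark 3.1.** The matrix $L$ is needed only to a fixed accuracy. Once $\nu$, $\sigma$, $\ell$, the integers $k_j$ and the vectors $b_l$ are fixed, the vectors (3.6) depend continuously on $L$, because each $E_k$ belongs to a group of eigenvalues disjoint from the others. For a sufficiently accurate start they can therefore be computed once, from $H^{(0)}$. Almost every choice of the $b_l$ is admissible. The parameters do require information on the moduli $|\mu_j|$ and bounds for $g$, $\nu$, $\kappa$, $C_0$ and $q$.

**Remark 3.2.** The count (3.8) does not involve the conditioning of the wanted eigenvalues or their distances from one another. These quantities do affect $\ell$, $C$ and $\omega_0$, which may be unfavorable when $\sum_l\mathcal W(b_l)$ is ill-conditioned. The theorem describes the asymptotic cost, after an initial phase that may be carried out by the block method.

## 4. A lower bound on the inner iteration cost

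We now show that the dependence of (3.8) on $\Psi$ cannot be improved. A *Krylov-type method* starts from finitely many vectors. At each step it applies one of $A$, $B$, $A^*$, $B^*$ to a linear combination of the vectors obtained so far, and its output lies in their span. The choices may be adaptive or random, and may use complete knowledge of the pencil. With $P=I$, this class contains Algorithm 1, the tuned and recycled methods of [15], and the inexact Arnoldi and Jacobi–Davidson methods with Krylov inner solvers.

A problem of fixed finite order can be solved with finitely many products. An asymptotic lower bound must therefore let the order grow, and we work directly in $\ell^2$.

### 4.1. A model problem

Let $e_1,e_2,\dots$ be the unit vectors of $\ell^2$, and define $J_0e_k=e_{2k}$ and $J_1e_k=e_{2k+1}$. These are isometries with orthogonal ranges, and $J_0^*e_1=J_1^*e_1=0$. Let $D$ be the diagonal matrix of the $p$th roots of unity, and let $\mathbf 1\in\mathbb C^p$ be the vector of ones. Given $\rho,q\in(0,1)$ and a small $\zeta>0$, define on $\mathbb C^p\oplus\ell^2$

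$$A=\begin{bmatrix}I&0\\0&A_2\end{bmatrix},\qquad A_2=I-qJ_0,\qquad B=\begin{bmatrix}D&0\\ \zeta e_1\mathbf 1^TD&\rho\sqrt{1-q^2}\,J_1\end{bmatrix}.\tag{4.1}$$

Since $\|I-A\|=q$, assumption (A2) holds with $P=I$ and $C_0=1$.

The isometries $J_0^kJ_1$, $k\ge0$, have orthogonal ranges, so $Q=\sqrt{1-q^2}\,A_2^{-1}J_1$ is an isometry. Put $Y=\rho D^{-1}$ and

$$F=\sum_{k\ge0}Q^kA_2^{-1}e_1\mathbf 1^TY^k.\tag{4.2}$$

Then $F=e_1\mathbf 1^T+qJ_0F+\sqrt{1-q^2}\,J_1FY$. It follows that $V_1=\begin{bmatrix}I\\ \zeta F\end{bmatrix}$ satisfies $BV_1=AV_1D$, and that

$$J_0^*F=qF,\qquad J_1^*F=\sqrt{1-q^2}\,FY.\tag{4.3}$$

The columns of $F$ are eigenvectors of $J_1^*$ for distinct eigenvalues, and so are linearly independent.

The subspace $0\oplus\ell^2$ is invariant under $T$, which acts there as $\rho A_2QA_2^{-1}$. The projector $\Pi$ maps this subspace bijectively onto $\mathcal U^\perp$, with a condition number tending to $1$ as $\zeta\to0$. By (2.1), $N$ is thus similar to $\rho Q$. We fix $\zeta$ so small that (A1) holds with $\nu=\rho$ and $\kappa=2(1+q)/(1-q)$. Note that $g=1$, and that $\kappa$ and $C_0$ are independent of $p$ and $\rho$.

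### 4.2. The number of products

**Theorem 4.1.** *Apply a Krylov-type method to (4.1), with finitely supported starting vectors. Suppose that after $\mathcal N$ products it produces a $p$-dimensional subspace $\mathcal X$ with $\sin\angle(\mathcal X,\mathcal V_1)\le\epsilon$. Then, for every $u\ge0$,*

$$\mathcal N\ge\Theta(u)\,\frac{\log(1/\epsilon)}{\gamma}-C,\qquad \Theta(u)=\frac{\log(\rho^{-2p}+u\Psi)}{\log\big((1+u)/q^2\big)},\tag{4.4}$$

*where $C$ depends only on the pencil, on $u$ and on the starting vectors.*

**Proof.** We construct nested finite-dimensional spaces $\mathcal M_k\subset\ell^2$ that contain the second components of all vectors available after $k$ products. Take $\mathcal M_0=\operatorname{span}\{e_1,\dots,e_{n_0}\}$ with $n_0$ large enough. It is invariant under $J_0^*$ and $J_1^*$. If the next product applies $A$ to a vector with second component $x$, adjoin $J_0x$. If it applies $B$, adjoin $J_1x$. For a product with an adjoint, and for $k\ge\mathcal N$, put $\mathcal M_{k+1}=\mathcal M_k$. By induction these spaces have the required property, and

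$$J_0^*\mathcal M_{k+1}\subset\mathcal M_k,\qquad J_1^*\mathcal M_{k+1}\subset\mathcal M_k.\tag{4.5}$$

Define Hermitian $p\times p$ matrices $G_k$ by $z^*G_kz=\operatorname{dist}(Fz,\mathcal M_k)^2$. The dimension grows by at most one per step, so

$$G_{k+1}=G_k-v_kv_k^*\quad\text{for some } v_k\in\mathbb C^p.$$

Every $y\in\ell^2$ satisfies $\|y\|^2\ge\|J_0^*y\|^2+\|J_1^*y\|^2$. Applying this to $y=Fz-x$ with $x\in\mathcal M_{k+1}$, and using (4.3) and (4.5), we get

$$G_{k+1}\succeq q^2G_k+(1-q^2)Y^*G_kY.\tag{4.6}$$

If $Fz\in\mathcal M_0$, then $q^jFz=(J_0^*)^jFz=0$ for large $j$, so $z=0$. Hence $G_0\succ0$, and by (4.6) all $G_k\succ0$. From (4.6) and $G_{k+1}\preceq G_k$ we also obtain

$$v_kv_k^*\preceq(1-q^2)(G_k-Y^*G_kY),\qquad G_k\succeq G_{k+1}\succeq Y^*G_kY.\tag{4.7}$$

Consider $p$ consecutive steps, from $k=a$ to $k=b=a+p$. Since $Y^p=\rho^pI$, (4.7) gives $G_a\succeq G_b\succeq\rho^{2p}G_a$. The eigenvalues of $G_b^{-1}G_a$ can therefore be written as $e^{x_j}$ with $0\le x_j\le2p\gamma$.

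Choose $\beta\in[0,1)$ so that $1/(1-\beta)=1+u/(1-\rho^2)$. Then

$$\frac{1-\beta\rho^2}{1-\beta}=1+u,\qquad \frac{\rho^{-2p}-\beta}{1-\beta}=\rho^{-2p}+u\Psi.\tag{4.8}$$

For $a\le k\le b$ put $\widehat G_k=G_k-\beta Y^*G_bY$. By (4.7), $\widehat G_k\succeq G_k-\beta G_b\succ0$ and $v_kv_k^*\preceq(1-q^2)\widehat G_k$. Consequently, for $a\le k<b$,

$$\det\widehat G_{k+1}=(1-v_k^*\widehat G_k^{-1}v_k)\det\widehat G_k\ge q^2\det\widehat G_k.$$

Multiplying these inequalities gives

$$\det\widehat G_b\ge q^{2p}\det(G_a-\beta G_b)=q^{2p}\det G_b\prod_j(e^{x_j}-\beta).\tag{4.9}$$

Minkowski's inequality [7, Section 7.8] states that $\det(M_1+M_2)^{1/p}\ge(\det M_1)^{1/p}+(\det M_2)^{1/p}$ for positive semidefinite matrices of order $p$. Applied to $G_b=\widehat G_b+\beta Y^*G_bY$, it gives $\det\widehat G_b\le(1-\beta\rho^2)^p\det G_b$. With (4.8) and (4.9), we conclude that

$$\sum_j\log\frac{e^{x_j}-\beta}{1-\beta}\le p\log\frac{1+u}{q^2}.$$

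The function $x\mapsto\log\big((e^x-\beta)/(1-\beta)\big)$ is concave and vanishes at $0$. On $[0,2p\gamma]$ it is therefore at least $x\log(\rho^{-2p}+u\Psi)/(2p\gamma)$. Thus

$$\log\frac{\det G_a}{\det G_b}=\sum_jx_j\le\frac{2p^2\gamma}{\Theta(u)}.$$

Summing over $\lceil\mathcal N/p\rceil$ consecutive groups of $p$ steps yields

$$\log\frac{\det G_0}{\det G_{\mathcal N}}\le\frac{2p\gamma(\mathcal N+p)}{\Theta(u)}.$$

Finally, each vector $V_1z$ lies within $\epsilon\|V_1z\|$ of $\mathcal X$, so $G_{\mathcal N}\preceq(\epsilon\|V_1\|/\zeta)^2I$. The left side above is therefore at least $2p\log(1/\epsilon)$ minus a constant, and (4.4) follows. □

### 4.3. Comparison of the bounds

Let $\mathcal N(\epsilon)$ be the number of products that a method uses to reach $\sin\angle(\mathcal X,\mathcal V_1)\le\epsilon$. The ratio

$$\mathcal C(\epsilon)=\frac{\gamma\,\mathcal N(\epsilon)}{\log(1/\epsilon)}$$

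is its cost per reduction of the error by the factor $\rho$.

**Corollary 4.2.** *Let $p\ge8$.*

(a) *Assume (A1), (A2) and $g=1$. Under the conditions of Theorem 3.4(a) with $\alpha=1/\log\Psi$, Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$\limsup_{\epsilon\to0}\mathcal C(\epsilon)\le\frac{\log\Psi+\log\log\Psi}{2\log(1/q)}+c,$$

*where $c$ depends only on $q$ and $\kappa C_0$.*

(b) *On the pencil (4.1), every Krylov-type method with fixed, finitely supported starting vectors satisfies*

$$\liminf_{\epsilon\to0}\mathcal C(\epsilon)\ge\frac{\log\Psi-\log\log\Psi}{2\log(1/q)}-\frac1{4\log^2(1/q)}.$$

**Proof.** Since $\Psi\ge8$, we have $\alpha<\frac12$. On the event (3.7), it suffices to take $\log(1/\epsilon)/((1-\alpha)\gamma)+O(1)$ outer steps. By the strong law of large numbers, the first $i$ steps almost surely use at most $(\overline m+2+o(1))i$ products. Hence the upper limit is at most $(\overline m+2)/(1-\alpha)\le(1+2\alpha)(\overline m+2)$. Part (a) follows because $\alpha(\log\Psi+\log\log\Psi)\le2$.

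For (b), take $u=1/\log\Psi$ and write $\vartheta=2\log(1/q)$. Then

$$\Theta(u)\ge\frac{\log(u\Psi)}{\vartheta+u}\ge\frac{\log(u\Psi)}{\vartheta}-\frac{u\log(u\Psi)}{\vartheta^2},$$

and $0<u\log(u\Psi)\le1$. □

Finitely supported vectors are dense, so both parts apply to Algorithm 1 on (4.1). For fixed $q$, the ratio of the two bounds on this pencil tends to $1$ as $p\to\infty$, uniformly in $\rho$.

**Remark 4.1.** On the same pencil and from finitely supported starting vectors, the block strategy of [15] has $\liminf\mathcal C(\epsilon)\ge p$, even with deflation. To see this, count the ones in the binary expansion of an index. The operator $J_0$ preserves this count and $J_1$ raises it by one. An outer step applies $B$ to one block, so it raises the largest count in the support by at most one. By (4.2), the part of $Fz$ on indices with more than $i$ ones is $Q^iFY^iz$, and its norm is at least $\sigma_{\min}(F)\rho^i\|z\|$. No unit vector of $\mathcal V_1$ is therefore approximated to accuracy $\epsilon$ before $\log(1/\epsilon)/\gamma-O(1)$ outer steps. Each of these steps contains $p$ products with $B$.

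## 5. Conclusion

Near convergence, and when the wanted eigenvalues have geometric multiplicity one, the block correction equation of the two-phase strategy can be replaced by a single linear system per outer step. The tolerances are periodic and do not depend on the final accuracy. Under (A1) and (A2) with $q$, $\kappa$ and $C_0$ fixed, the randomized version spends, to leading order, at most $\log\Psi/(2\log(1/q))$ products on each reduction of the error by $\rho$. For small spectral gaps this is $\log p/(2\log(1/q))$, compared with at least $p$ in the worst case for the block strategy. The model problem shows that no Krylov-type method has a smaller leading term in the worst case.

The results are asymptotic. We have not estimated the size of the convergence neighborhood, analyzed rounding errors or carried out numerical experiments. We also do not know whether a deterministic method attains the same leading constant.
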